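\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\nr}[1]{\left\|#1\right\|_{(r)}}

\begin{document}

\title[Compact Support or Gaussian Tails]{Compact Support or Gaussian Tails: Eigenvalues of Gaussian Matrix Ensembles with Bounded Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

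\begin{abstract}
Wigner matrices have a compactly supported limiting spectral distribution, while palindromic Toeplitz matrices have a Gaussian one. Blackwell et al.\ built hybrids of these two ensembles. We ask which tails can occur in between, and show that none can, for a class of ensembles defined without reference to any pattern or basis.

Let $X_N$ be real symmetric matrices with centered, jointly Gaussian entries. Assume only that $\E X_N^2$ and the covariance matrix of the entries have operator norm at most $b^2$. We prove that every limiting spectral distribution either is supported in $[-Cb,Cb]$, with $C$ absolute, or has Gaussian tails. The second case occurs exactly when, in some orthonormal basis, a positive proportion of the diagonal entries have variance bounded away from zero. The dichotomy extends to patterned matrices with boundedly many repetitions per row, arbitrary bounded signed weights, and independent inputs with bounded third moments.

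The main step is a new matrix concentration inequality. Every centered real Gaussian $N\times N$ matrix satisfies $\E\|X\|\le C(\sigma+v)+C\sigma_*\log^{\gamma}(eN)$, where $\sigma^2$, $v^2$ and $\sigma_*^2$ are the matrix variance, the norm of the covariance, and the weak variance, and $\gamma$ is a large absolute constant. The dimension enters only through the smallest of the three parameters.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{History}

Dependence among the entries of a random matrix can change its limiting spectral distribution (LSD) completely. Wigner matrices give the semi-circular law on $[-2,2]$. Symmetric Toeplitz matrices give a law with unbounded support \cite{BDJ,HM}, and a palindromic first row turns this law into the Gaussian \cite{MMS}. Unbounded limits also arise from block circulant matrices \cite{KKMSX} and from Toeplitz matrices with biased random signs \cite{BLMST}. In each case the proof uses the arithmetic of the pattern at hand. Bose and Sen \cite{BS} treated general patterns in which each variable occurs boundedly often in each row, and showed that the limiting moments grow no faster than those of a Gaussian.

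Blackwell et al.\ \cite{Disco} viewed the semi-circle and the Gaussian as the two ends of a range of behaviors. They combined a palindromic Toeplitz matrix $A$ and a Wigner matrix $B$ into the ``disco'' matrix
\[
\begin{pmatrix}A&B\\B&A\end{pmatrix},
\]
iterated the construction, and identified the limits as free convolutions of a Gaussian and a semi-circle. Their work raises the question of what the whole range looks like. With other blocks or other correlations, can the LSD have a large but finite support? Can its tails be like $e^{-t^4}$?

The same question arises in the non-asymptotic theory. A centered Gaussian $N\times N$ matrix $X$ has three standard parameters $\sigma$, $v$ and $\sigma_*\le\min(\sigma,v)$, which we recall below. The non-commutative Khintchine inequality \cite{LP} gives $\E\|X\|\lesssim\sigma\sqrt{\log N}$. For independent entries, Bandeira and van Handel \cite{BvH} proved $\E\|X\|\lesssim\sigma+\sigma_*\sqrt{\log N}$. For general covariance, after work of Tropp \cite{Tr} and of Bandeira and Boedihardjo \cite{BB}, Bandeira, Boedihardjo and van Handel \cite{BBvH} proved that
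\begin{equation}\label{eq:bbvh}
\E\|X\|\ \le\ 2\sigma+C\sqrt{\sigma v}\,(\log N)^{3/4},
\end{equation}
and that free probability describes the spectrum when $v$ is small. They also showed that no bound of the form $\sigma+\sigma_*(\log N)^{\gamma}$ holds in general, even up to a constant.

Toeplitz, Hankel, circulant and disco matrices all have $v\asymp\sigma$. At this scale \eqref{eq:bbvh} is weaker than the Khintchine inequality, and the free description can fail even when $\sigma_*\to0$ (Example \ref{ex:comm}). This is the scale that we study.

\subsection{New Results}

Throughout, $C$ and $c$ denote positive absolute constants which may change from line to line. Every real matrix with centered, jointly Gaussian entries can be written as
\[
X\ =\ \sum_k g_kA_k,
\]
where the $g_k$ are independent standard Gaussians and the $A_k$ are deterministic.

\begin{defi}
The parameters of $X$ are given by
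\begin{align*}
\sigma(X)^2&\ =\ \max\big(\|\E XX^\top\|,\ \|\E X^\top X\|\big),\\
v(X)^2&\ =\ \max_{\|Y\|_{\HS}=1}\E\big(\Tr\, Y^\top X\big)^2,\\
\sigma_*(X)^2&\ =\ \max_{|x|=|y|=1}\E\langle x,Xy\rangle^2 .
\end{align*}
Thus $v(X)^2$ is the operator norm of the covariance matrix of the entries.
\end{defi}

\begin{defi}
A sequence of symmetric random matrices, whose sizes $N$ tend to infinity, has \emph{LSD} $\mu$ if the expected empirical spectral measures converge weakly to $\mu$. We say that $\mu$ has \emph{Gaussian tails} if for some $\delta>0$ and all $t\ge0$,
\[
\delta e^{-t^2/\delta}\ \le\ \mu(\{|x|>t\})\ \le\ \delta^{-1}e^{-\delta t^2}.
\]
\end{defi}

We absorb the usual factor $N^{-1/2}$ into the matrices.

\medskip
\noindent\textbf{Assumption 1.} The matrices $X_N$ are real symmetric of size $N\times N$, their entries are centered and jointly Gaussian, and $\sigma(X_N),v(X_N)\le b$ for a fixed $b>0$.
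\medskip

Under Assumption 1 an LSD always exists along a subsequence, since the second moments are bounded. Our first result says that its tails are those of one of the two extreme cases.

\begin{thm}\label{thm:dich}
There is an absolute constant $C_0$ with the following property. Suppose that $X_N$ satisfies Assumption 1 and has LSD $\mu$. Then the following are equivalent.
\begin{itemize}
\item[(a)] The support of $\mu$ is not contained in $[-C_0b,C_0b]$.
\item[(b)] There is an $\varepsilon>0$ such that, for all large $N$, there are at least $\varepsilon N$ deterministic orthonormal vectors $e_i$ with $\operatorname{Var}\langle e_i,X_Ne_i\rangle\ge\varepsilon$.
\item[(c)] The measure $\mu$ has Gaussian tails.
\end{itemize}
\end{thm}

For symmetric circulant matrices, the vectors in (b) are the real Fourier modes. The theorem produces a substitute for these modes from the sole fact that $\mu$ has some mass beyond $C_0b$. No sparsity, decay or positivity of the correlations is needed.

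\begin{cor}\label{cor:main}
Let $C_0$ be as in Theorem \ref{thm:dich}.
\begin{itemize}
\item[(i)] Let $X_N=N^{-1/2}(w_{ij}x_{L(i,j)})_{i,j\le N}$, where the link function $L$ and the weights $w_{ij}\in[-1,1]$ are symmetric, deterministic, and may depend on $N$. Suppose that $L$ takes each value at most $\Delta$ times in each row, with $\Delta$ fixed. Suppose that the $x_k$ are independent, with mean $0$, variance $1$ and uniformly bounded third absolute moments. Then any LSD is supported in $[-C_0\sqrt\Delta,C_0\sqrt\Delta]$ or has Gaussian tails.
\item[(ii)] Let $\D_0,B_1,B_2,\dots$ be independent centered real symmetric Gaussian matrices of compatible sizes, each with $\sigma,v\le b$, and put
\[
\D_d\ =\ \frac1{\sqrt2}\begin{pmatrix}\D_{d-1}&B_d\\B_d&\D_{d-1}\end{pmatrix}.
\]
Whether the depth $d$ is fixed or grows with the size, any LSD of $\D_d$ is supported in $[-C_0b,C_0b]$ or has Gaussian tails.
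\end{itemize}
\end{cor}

Theorem \ref{thm:dich} rests on an inequality for a single matrix. Let $s_1(X)\ge s_2(X)\ge\cdots$ be the singular values of $X$.

\begin{thm}\label{thm:ineq}
There are absolute constants $C_1$ and $\gamma$ such that every centered real Gaussian matrix $X$ with $N$ rows satisfies, for $1\le r\le N$,
\begin{equation}\label{eq:main}
\E\, s_r(X)\ \le\ C_1\big(\sigma(X)+v(X)\big)+C_1\,\sigma_*(X)\log^{\gamma}\Big(\frac{eN}r\Big).
\end{equation}
\end{thm}

For $r=1$ this bounds the operator norm. In particular $\E\|X\|\lesssim\sigma$ as soon as $v\lesssim\sigma$ and $\sigma_*\le\sigma\log^{-\gamma}(eN)$, whereas \eqref{eq:bbvh} requires $v$ itself to be small. For $r$ proportional to $N$, the bound does not depend on the dimension at all. Our constants are large, and \eqref{eq:bbvh} remains the sharper estimate when $v$ is very small. Appendix \ref{sec:examples} shows that $v$ cannot be removed from either theorem.

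The proof does not count pairings. Gaussian concentration bounds $X$ in terms of an independent copy whose rows or columns are restricted to the large singular directions of $X$ (\S\ref{sec:reduce}). When $\sigma_*$ is small, these directions are nearly orthogonal to any fixed vector. The key observation is that this statement about fixed vectors also controls test matrices that depend on $X$, through a comparison with long products of independent matrices (Lemmas \ref{lem:product} and \ref{lem:first}). As a result, two restrictions on each side produce a Gaussian matrix with much smaller $\sigma$, and we can induct (\S\ref{sec:iterate}).

Several ingredients are borrowed. The link between tensor powers and moments of random products goes back to Bellman \cite{Be}. The splitting in Lemma \ref{lem:first} is a form of the row-plus-column decompositions of operator space theory \cite{LP,Pi2}. Lemma \ref{lem:second} is in the spirit of the estimates for crossing terms in \cite{Tr,BBvH}.

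\section{Preliminaries}

\subsection{Coefficient tensors}\label{sec:tensors}

Let $H_1,H_2,H_3$ be finite-dimensional Euclidean spaces. We regard a family $T=(A_k)$ of linear maps $H_2\to H_1$, indexed by an orthonormal basis of $H_3$, as a vector in $H_1\otimes H_2\otimes H_3$. Its Euclidean norm is $|T|$, and its Gaussian matrix is $X_T=\sum_kg_kA_k$. Its three marginals are
\[
m_1=\sum_kA_kA_k^\top,\qquad m_2=\sum_kA_k^\top A_k,\qquad m_3=\big(\Tr A_k^\top A_l\big)_{k,l}.
\]
If $\rho_{(i)}$ denotes a symmetric operator $\rho$ acting on the $i$-th factor, then $\langle T,\rho_{(i)}T\rangle=\Tr\rho\, m_i$. Put $\sigma_i(T)=\|m_i\|^{1/2}$. The parameters of $X_T$ are then
\[
\sigma=\max(\sigma_1,\sigma_2),\qquad v=\sigma_3=\max_{|u|=1}\Big\|\sum_ku_kA_k\Big\|_{\HS},\qquad \sigma_*=\max_{|u|=1}\Big\|\sum_ku_kA_k\Big\|.
\]

Fix an integer $r\ge1$. On any Euclidean space let
\[
\cK\ =\ \{\rho:\ 0\le\rho\le I/r,\ \Tr\rho\le1\}.
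\]
We use the normalized Ky Fan norm
\[
\nr{Y}^2\ =\ \frac1r\sum_{j\le r}s_j(Y)^2\ =\ \max_{\rho\in\cK}\Tr\rho\, YY^\top .
\]
It is unitarily invariant, and $s_r(Y)\le\nr{Y}\le\min(\|Y\|,\|Y\|_{\HS}/\sqrt r)$.

\begin{defi}
For a tensor $T$ put $\cE(T)=\E\nr{X_T}$ and
\begin{align*}
\tau_i(T)&\ =\ \max_{\rho\in\cK}\langle T,\rho_{(i)}T\rangle^{1/2}&&(i=1,2,3),\\
\kappa_i(T)&\ =\ \min_{T=T'+T''}\big(\tau_i(T')+\tau_3(T'')\big)&&(i=1,2).
\end{align*}
\end{defi}

Each $\tau_i$ is a norm, and both $\tau_i(T)$ and $\cE(T)$ are at most $|T|/\sqrt r$. We record three elementary facts.

\smallskip
\emph{Monotonicity.} Applying a contraction $Y$ to $H_1$ or $H_2$ does not increase any of $\sigma_i$, $\sigma_*$, $|T|$, $\tau_i$, $\kappa_i$ or $\cE$. For $\tau_i$, note that $Y^\top\cK Y\subset\cK$, and that $Y$ decreases the marginals of the other two factors.

\smallskip
\emph{Trimming.} Let $\Pi_i$ be the orthogonal projection of $H_i$ that removes the top $r$ eigenvectors of $m_i$. Then
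\begin{equation}\label{eq:trim}
\sigma_i(\Pi_iT)\le\tau_i(T),\qquad |T-\Pi_iT|=\sqrt r\,\tau_i(T),\qquad \cE(T)\le\cE(\Pi_iT)+\tau_i(T).
\end{equation}

\emph{Symmetry.} Transposing all the $A_k$ exchanges the indices $1$ and $2$ and preserves $\cE$. Every statement below therefore has a transposed version.

\subsection{Method of Moments}

For $X=X_T$, write
\[
\hX\ =\ \begin{pmatrix}0&X\\X^\top&0\end{pmatrix}\ =\ \sum_kg_k\widehat A_k .
\]
We need the following standard Khintchine-type bounds.

\begin{lem}\label{lem:khin}
If $\sigma(T)\le1$, then
\[
\big\|\E\exp(\hX^2/8)\big\|\le2\qquad\text{and}\qquad \cE(T)\le C\sqrt{\log(e+|T|^2/r)}.
\]
\end{lem}

\begin{proof}
Consider vector-valued polynomials $f(g)$ with the Gaussian $L^2$ norm. Multiplication by $\hX$ equals $a+a^*$, where $a=\sum_k\widehat A_k\partial_k$. If $\deg f\le j$, then $\|af\|^2\le\sum_k\|\partial_kf\|^2\le j\|f\|^2$. Taking adjoints, we get $\|\hX f\|^2\le4j\|f\|^2$ whenever $\deg f\le j-1$.

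Hence $\E|\hX^mu|^2\le4^mm!$ for every unit vector $u$, and summing the exponential series gives the first claim. Starting instead from the columns of $\hX$ gives $\E\Tr\hX^{2m}\le4^mm!\,|T|^2$. Since $\nr{X}^{2m}\le r^{-1}\Tr\hX^{2m}$, the choice $m=\lceil\log(e+|T|^2/r)\rceil$ gives the second.
\end{proof}

\subsection{Elements of Gaussian calculus}

We use the Maurey--Pisier inequality \cite[Theorem 2.2]{Pi1}. Let $F$ be a smooth Lipschitz map from $\R^n$ to a finite-dimensional normed space, and let $g,g'$ be independent standard Gaussian vectors. Then for $q\ge1$,
\begin{equation}\label{eq:pisier}
\E\|F(g)-\E F(g)\|^q\ \le\ (\pi/2)^q\,\E\|DF(g)[g']\|^q .
\end{equation}
In particular, a real $\lambda$-Lipschitz function satisfies $\|F-\E F\|_{L^q}\le C\lambda\sqrt q$.

If $f(x)=\int e^{itx}\,d\nu(t)$ with $\int(1+|t|)\,d|\nu|<\infty$, then for symmetric $Y$ Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
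Df(Y)[Y']\ =\ \int\!\!\int_0^1 it\,e^{istY}\,Y'\,e^{i(1-s)tY}\,ds\,d\nu(t).
\end{equation}
So $Df(Y)$ is a combination of two-sided unitary multiplications with total weight $\int|t|\,d|\nu|$.

Fix a smooth even function $\chi:\R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals $1$ outside $(-1,1)$. Put $\varphi(x)=x^2/(1+x^2)^2$.

\begin{defi}[Restrictions]
A \emph{cutoff} is one of the functions $\chi_K(x)=\chi(x/K)$ or $\varphi_K(x)=\varphi(x/K)$, where $K\ge1$. Given a cutoff $\psi$ and $X=X_T$, the matrix $\psi(\hX)$ is block diagonal. Call its blocks $\psi_1$ and $\psi_2$. The \emph{restrictions} of $T$ are the random tensors
\[
T[\psi,1]=\big(\psi_1^{1/2}A_k\big)_k,\qquad T[\psi,2]=\big(A_k\psi_2^{1/2}\big)_k .
\]
\end{defi}

In $\cE(T[\psi,i])$ the tensor is held fixed and the Gaussian coefficients are fresh. This quantity is a function of $g$, and by monotonicity it never exceeds $\cE(T)$.

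Every cutoff has total weight at most $C$ in \eqref{eq:duhamel}. The quantities $\sigma_1$ and $\sigma_2$ are the norms of a block row and a block column. Hence, for every $g$, the tensor $Z=(\partial\psi_2/\partial g_l)_l$ satisfies
\begin{equation}\label{eq:deriv}
\sigma(Z)\le C\sigma(T),\quad v(Z)\le Cv(T),\quad \sigma_*(Z)\le C\sigma_*(T),\quad |Z|\le C|T|.
\end{equation}

\section{Proofs}

\subsection{Reduction to restrictions}\label{sec:reduce}

We first bound $\cE(T)$ using both of its restrictions, and then using only one. In both proofs $X'$ is an independent copy of $X=X_T$.

\begin{lem}\label{lem:two}
For every tensor $T$ and every $K\ge1$,
\[
\cE(T)\ \le\ 4K+C\,\E\big[\cE(T[\chi_K,1])+\cE(T[\chi_K,2])\big].
\]
\end{lem}

\begin{proof}
Let $f(x)=x\chi(x/2K)$. Then $|f(x)-x|\le2K$, and so $\|\E f(\hX)\|\le2K$. By \eqref{eq:pisier},
\[
\cE(T)\ \le\ \E\nr{\hX}\ \le\ 4K+\tfrac\pi2\,\E\nr{Df(\hX)[\hX']}.
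\]
We have $f(x)=x-2Kh(x/2K)$, where $h(y)=y(1-\chi(y))$ is smooth and compactly supported. By \eqref{eq:duhamel}, the map $Df(\hX)$ has norm at most $C$ with respect to $\nr{\cdot}$.

Let $Q$ be the spectral projection of $\hX$ onto $[-K,K]$, and let $P=I-Q$. In an eigenbasis of $\hX$, the map $Df(\hX)$ multiplies entries by divided differences of $f$. These vanish on $[-K,K]^2$, so $Df(\hX)[Q\hX'Q]=0$. Since $\hX'-Q\hX'Q=P\hX'+Q\hX'P$ and $P=P\chi_K(\hX)^{1/2}$, we obtain
\[
\nr{Df(\hX)[\hX']}\ \le\ C\nr{\chi_K(\hX)^{1/2}\hX'}.
\]
The two nonzero blocks of the last matrix are, up to transposition, the Gaussian matrices of the two restrictions.
\end{proof}

\begin{lem}\label{lem:one}
There is an absolute constant $c_1>0$ with the following property. If $\sigma(T)\le1$, $K\ge4$ and $\E\,\cE(T[\varphi_K,1])\le c_1K$, then $\cE(T)\le CK$.
\end{lem}

\begin{proof}
Put $G=(I+X^\top X/K^2)^{-1}$ and $F=I-G$. Then $0\le\E F\le I/16$, and
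\[
DF[X']\ =\ K^{-2}G\big(X^\top X'+X'^\top X\big)G.
\]
The matrix $K^{-2}XG^2X^\top$ is the first block of $\varphi_K(\hX)$. Hence \eqref{eq:pisier} gives
\[
\E\nr{F-\E F}\ \le\ \frac\pi K\,\E\,\cE(T[\varphi_K,1])\ \le\ \pi c_1.
\]
Let $\Omega$ be the event that $s_r(X)>K/2$. On $\Omega$ the matrix $F$ has $r$ eigenvalues above $1/5$, so $\nr{F-\E F}\ge1/10$. Thus $\p(\Omega)\le10\pi c_1$.

Outside $\Omega$, both blocks of $\chi_K(\hX)$ have rank less than $r$. There $|T[\chi_K,i]|^2\le r$, and so $\cE(T[\chi_K,i])\le1$. On $\Omega$ we use the bound $\cE(T)$. Lemma \ref{lem:two} now gives
\[
\cE(T)\ \le\ 4K+C+Cc_1\cE(T),
\]
and the last term can be absorbed if $c_1$ is small enough.
\end{proof}

\subsection{The effect of a restriction}

The next lemma allows arbitrary dependence among its three factors.

\begin{lem}\label{lem:product}
Let $Y_1,Y_2,Y_3$ be bounded random square matrices on a common probability space. Let $p_i\ge1$ satisfy $\sum_i1/p_i=1$. Suppose that $(\E|Y_iu|^{p_i})^{1/p_i}\le k_i|u|$ for every deterministic vector $u$ and each $i$. Then the spectral radius of $\E[Y_1\otimes Y_2\otimes Y_3]$ is at most $k_1k_2k_3$.
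\end{lem}

\begin{proof}
Take independent copies $(Y_1^{(t)},Y_2^{(t)},Y_3^{(t)})$ of the triple, and put $P_i=Y_i^{(n)}\cdots Y_i^{(1)}$. Conditioning successively gives $(\E|P_iu|^{p_i})^{1/p_i}\le k_i^n|u|$. Summing over an orthonormal basis, we find $(\E\|P_i\|^{p_i})^{1/p_i}\le d_ik_i^n$, where $d_i$ is the size of $Y_i$. By independence and H\"older's inequality,
\[
\big\|\big(\E[Y_1\otimes Y_2\otimes Y_3]\big)^n\big\|\ =\ \big\|\E[P_1\otimes P_2\otimes P_3]\big\|\ \le\ d_1d_2d_3\,(k_1k_2k_3)^n .
\]
Take $n$-th roots and let $n\to\infty$.
\end{proof}

We deduce that restricting the columns once makes $\kappa_1$ small.

\begin{lem}\label{lem:first}
Let $M\ge1$, $\ell\ge2$ and $\theta>0$. Suppose that
\[
\sigma(T)\le1,\qquad v(T)\le M,\qquad |T|^2\le re^{\ell},\qquad \sigma_*(T)\sqrt\ell\le\theta .
\]
If $\psi$ is a cutoff with $\|\E\psi_2\|\le\theta^2$, then $\E\,\kappa_1(T[\psi,2])^2\le CM\theta$.
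\end{lem}

\begin{proof}
We begin with a deterministic bound for an arbitrary tensor $S$. The expression
\[
\langle S',\rho_{(1)}S'\rangle+\langle S-S',\rho'_{(3)}(S-S')\rangle
\]
is convex in $S'$ and affine in $(\rho,\rho')$, which ranges over the compact convex set $\cK\times\cK$. By the minimax theorem we may exchange the infimum over $S'$ with the maximum over $(\rho,\rho')$. The operators $\rho_{(1)}$ and $\rho'_{(3)}$ commute, and for real $s$ and $x,y\ge0$ we have
\[
\min_{t\in\R}\big(xt^2+y(s-t)^2\big)\ \le\ \tfrac12\sqrt{xy}\,s^2 .
\]
Applying this in a common eigenbasis gives
\begin{equation}\label{eq:minimax}
\kappa_1(S)^2\ \le\ \max_{\rho,\rho'\in\cK}\big\langle S,(\rho^{1/2}\otimes I\otimes\rho'^{1/2})S\big\rangle .
\end{equation}

Take $S=T[\psi,2]$, and choose maximizers $\rho,\rho'$ as measurable functions of $g$. Then
\begin{equation}\label{eq:three}
\E\,\kappa_1(T[\psi,2])^2\ \le\ \big\langle T,\ \E[\rho^{1/2}\otimes\psi_2\otimes\rho'^{1/2}]\,T\big\rangle .
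\end{equation}
Define the deterministic objects
\[
W=\E\rho+\frac{I}{re^\ell},\qquad W'=\E\rho'+\frac{I}{re^\ell},\qquad \widetilde T=(W^{1/4}\otimes I\otimes W'^{1/4})T .
\]
As $\E\rho$ and $\E\rho'$ lie in $\cK$, the Cauchy--Schwarz inequality gives
\[
|\widetilde T|^2\ \le\ \langle T,W_{(1)}T\rangle^{1/2}\langle T,W'_{(3)}T\rangle^{1/2}\ \le\ \sqrt{2(M^2+1)}\ \le\ 2M .
\]
The right side of \eqref{eq:three} equals $\langle\widetilde T,\Lambda\widetilde T\rangle$, where
\[
\Lambda\ =\ \E\big[W^{-1/4}\rho^{1/2}W^{-1/4}\otimes\psi_2\otimes W'^{-1/4}\rho'^{1/2}W'^{-1/4}\big].
\]
The operator $\Lambda$ is symmetric, so its norm is its spectral radius. It is similar to $\E[Y_1\otimes Y_2\otimes Y_3]$, where
\[
Y_1=\rho^{1/2}W^{-1/2},\qquad Y_2=\psi_2,\qquad Y_3=\rho'^{1/2}W'^{-1/2}.
\]

We apply Lemma \ref{lem:product} with $p_2=\ell$ and $p_1=p_3=p$, where $2/p=1-1/\ell$. Let $u$ be a unit vector. Since $\E\rho\le W$, we have $\E|Y_1u|^2\le1$. Since $\rho\le I/r\le e^\ell W$, we also have $|Y_1u|\le e^{\ell/2}$. Therefore
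\[
(\E|Y_1u|^p)^{1/p}\ \le\ (e^{\ell/2})^{1-2/p}\ =\ \sqrt e,
\]
and the same holds for $Y_3$. For the middle factor, $\E|\psi_2u|^2\le\langle u,\E\psi_2\,u\rangle\le\theta^2$. By \eqref{eq:deriv}, the function $g\mapsto|\psi_2u|$ is $C\sigma_*(T)$-Lipschitz. Hence
\[
(\E|Y_2u|^\ell)^{1/\ell}\ \le\ \theta+C\sigma_*(T)\sqrt\ell\ \le\ C\theta .
\]
Thus $\|\Lambda\|\le C\theta$, and the lemma follows.
\end{proof}

For $T=(A_k)$, define $\Phi(Y)=\sum_kA_kYA_k^\top$. The first marginal of $T[\psi,2]$ is $\Phi(\psi_2)$. The next lemma will show that this marginal is close to its mean once $\kappa_1(T)$ is small. A second restriction of the columns then makes $\tau_1$ small.

\begin{lem}\label{lem:second}
Let $\sigma(T)\le1$ and $M\ge1$. Let $Z=(Z_l)$ be a family of operators on $H_2$ with $\sigma(Z)\le1$ and $v(Z)\le M$. Then the tensor $V=(\Phi(Z_l))_l$ satisfies
\[
\sigma(V)\le1,\qquad v(V)\le v(Z),\qquad \sigma_*(V)\le\sigma_*(Z),\qquad |V|\le|Z|,
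\]
and $\tau_1(V),\tau_2(V)\le3M\kappa_1(T)$.
\end{lem}

\begin{proof}
The map $\Phi$ is a contraction for the operator norm, because the block row $(A_k)$ has norm at most $1$. It is also a contraction for the Hilbert--Schmidt norm, by the Cauchy--Schwarz inequality applied to $\langle Y',\Phi(Y)\rangle=\sum_k\langle A_k^\top Y',YA_k^\top\rangle$. This proves the claims about $v(V)$, $\sigma_*(V)$ and $|V|$.

For a tensor $S=(S_k)$ of the same shape as $T$, put $V^S_l=\sum_kA_kZ_lS_k^\top$. This is linear in $S$, and it equals $V_l$ when $S=T$. We claim that
\begin{equation}\label{eq:triangle}
\sigma_1(V^S)\le\sigma_1(S),\qquad \sigma_1(V^S)\le M\sigma_3(S),\qquad |V^S|\le|S| .
\end{equation}
Let $u\in H_1$ be a unit vector and put $w_k=A_k^\top u$, so that $\sum_k|w_k|^2\le1$. Then $(V_l^S)^\top u=\sum_kS_kZ_l^\top w_k$, and
\[
\sum_l\Big|\sum_kS_kZ_l^\top w_k\Big|^2\ \le\ \sigma_1(S)^2\sum_{k,l}|Z_l^\top w_k|^2\ \le\ \sigma_1(S)^2 .
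\]
If $(e_x)$ is an orthonormal basis of $H_1$, the same sum equals
\begin{align*}
\sum_{x,l}\Big\langle Z_l,\ \sum_kw_k(S_k^\top e_x)^\top\Big\rangle_{\HS}^2
&\ \le\ M^2\sum_x\Big\|\sum_kw_k(S_k^\top e_x)^\top\Big\|_{\HS}^2\\
&\ =\ M^2\sum_{k,k'}\langle w_k,w_{k'}\rangle\Tr S_k^\top S_{k'}\ \le\ M^2\sigma_3(S)^2 .
\end{align*}
Finally,
\[
|V^S|^2\ =\ \sum_{x,l}\Big|\sum_kA_kZ_lS_k^\top e_x\Big|^2\ \le\ \sum_{x,k,l}|Z_lS_k^\top e_x|^2\ \le\ |S|^2 .
\]
This proves \eqref{eq:triangle}. Taking $S=T$ gives $\sigma_1(V)\le1$.

Let $\kappa=\kappa_1(T)$. Take a decomposition $T=T'+T''$ attaining $\kappa$, and trim $T'$ on $H_1$ and $T''$ on $H_3$. By \eqref{eq:trim}, we get $T=S'+S''+S'''$ with
\[
\sigma_1(S')\le\kappa,\qquad \sigma_3(S'')\le\kappa,\qquad |S'''|\le\sqrt r\,\kappa .
\]
Applying one bound from \eqref{eq:triangle} to each piece gives $\tau_1(V)\le\kappa+M\kappa+\kappa$. The bounds for $\sigma_2(V)$ and $\tau_2(V)$ follow on replacing each $Z_l$ by $Z_l^\top$, since $\Phi(Z_l)^\top=\Phi(Z_l^\top)$.
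\end{proof}

\subsection{Bounding the singular values}\label{sec:iterate}

Fix $L\ge1$ and $\alpha>0$. For $M>0$, let $\cC_M$ be the class of tensors, of any dimensions, such that
\[
\sigma(T)\le1,\qquad v(T)\le M,\qquad \sigma_*(T)\le\alpha M,\qquad |T|^2\le re^LM^2 .
\]
Put $R(M)=\sup_{T\in\cC_M}\cE(T)$. The classes increase with $M$. They are closed under transposition and under contractions of $H_1$ and $H_2$. By Lemma \ref{lem:khin},
\begin{equation}\label{eq:crude}
R(M)\ \le\ C\sqrt{L+\log M}\qquad(M\ge1).
\end{equation}
We show that a weak bound at a larger value of $M$ removes the dependence on $L$.

\begin{prop}\label{prop:step}
Let $M$ exceed a sufficiently large absolute constant. Suppose that
\begin{equation}\label{eq:hyp}
\alpha M\sqrt{L+2\log M}\le M^{-512}\qquad\text{and}\qquad R(M^{513})\le M .
\end{equation}
Then $R(M)\le C_2\sqrt{\log M}$, where $C_2$ is absolute.
\end{prop}

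\begin{proof}
\emph{Step 1: Small variance.} Suppose that $S\in\cC_M$ and $\tau_1(S),\tau_2(S)\le\eta$, where $\eta\ge M^{-512}$. Trim $S$ on $H_1$ and on $H_2$, and divide by $\eta$. The result lies in $\cC_{M/\eta}\subset\cC_{M^{513}}$. By \eqref{eq:trim} and \eqref{eq:hyp},
\begin{equation}\label{eq:small}
\cE(S)\ \le\ 2\eta+\eta R(M^{513})\ \le\ 2M\eta .
\end{equation}

\emph{Step 2: Types.} Put $\theta_0=M^{-512}$ and $\theta_{j+1}=\theta_j^{1/4}$, so that $\theta_3=M^{-8}$ and $\theta_4=M^{-2}$. Let $a_1,a_2\in\{0,1,2\}$ and $j=a_1+a_2$. We say that $T\in\cC_M$ has \emph{type} $(a_1,a_2)$ if, for $i=1,2$,
\[
a_i=1\ \Longrightarrow\ \kappa_i(T)\le\theta_j,\qquad\qquad a_i=2\ \Longrightarrow\ \tau_i(T)\le\theta_j .
\]
Let $R_j$ be the supremum of $\cE(T)$ over all tensors having a type with $a_1+a_2=j$. Then $R_0=R(M)$, and $R_4\le1$ by \eqref{eq:small}.

\smallskip
\emph{Step 3: A restriction raises the type.} Let $T$ have type $(a_1,a_2)$ with $a_1\le1$, and put $j=a_1+a_2$. Let $\psi$ be a cutoff with $\|\E\psi_2\|\le\theta_j^2$. We claim that
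\begin{equation}\label{eq:raise}
\E\,\cE(T[\psi,2])\ \le\ R_{j+1}+CM^{-2}\cE(T).
\end{equation}
It suffices to show that $T[\psi,2]$ has type $(a_1+1,a_2)$ outside an event of probability $CM^{-2}$. Membership of $\cC_M$ and the condition for $i=2$ persist by monotonicity. So only the condition for $i=1$ needs proof.

If $a_1=0$, apply Lemma \ref{lem:first} with $\ell=L+2\log M$ and $\theta=\theta_j$. Its hypothesis on $\sigma_*$ holds by \eqref{eq:hyp}, and it gives
\[
\E\,\kappa_1(T[\psi,2])^2\ \le\ CM\theta_j .
\]

If $a_1=1$, let $V=(\Phi(\partial\psi_2/\partial g_l))_l$. By \eqref{eq:deriv} and Lemma \ref{lem:second}, for every $g$ the tensor $V/C$ lies in $\cC_M$ and has $\tau_1,\tau_2\le3M\theta_j$. So $\cE(V)\le CM^2\theta_j$ by \eqref{eq:small}. Moreover,
\[
\tau_1(T[\psi,2])^2\ =\ \max_{\rho\in\cK}\Tr\rho\,\Phi(\psi_2)\ \le\ \nr{\Phi(\psi_2)}.
\]
Applying \eqref{eq:pisier} to $F=\Phi(\psi_2)$, we get
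\[
\E\,\tau_1(T[\psi,2])^2\ \le\ \|\Phi(\E\psi_2)\|+\tfrac\pi2\,\E\,\cE(V)\ \le\ CM^2\theta_j .
\]

In both cases Markov's inequality bounds the probability of exceeding $\theta_{j+1}$ by $CM^2\theta_j^{1/2}$. This is at most $CM^{-2}$, since $j\le3$. Thus \eqref{eq:raise} holds. By symmetry it also holds for $T[\psi,1]$, provided that $a_2\le1$ and $\|\E\psi_1\|\le\theta_j^2$.

\smallskip
\emph{Step 4: The recursion.} Let $T$ have type $(a_1,a_2)$ with $j=a_1+a_2\le3$.

Suppose first that $a_1,a_2\le1$. Take $K=C\sqrt{\log M}$, with $C$ so large that $2e^{-K^2/32}\le\theta_0^2$. By Lemma \ref{lem:khin}, we have $\|\E\chi_K(\hX)\|\le\theta_0^2$. Step 3 applies to both restrictions, and Lemma \ref{lem:two} gives
\[
\cE(T)\ \le\ 4K+CR_{j+1}+CM^{-2}\cE(T).
\]

Otherwise, by symmetry, we may assume that $a_1=2$ and $a_2\le1$. Trimming $T$ on $H_1$ preserves its type and changes $\cE(T)$ by at most $1$, so we may also assume that $\sigma_1(T)\le\theta_j$. For every $K\ge4$, the first block of $\varphi_K(\hX)$ is at most $XX^\top$. Its mean therefore has norm at most $\theta_j^2$, and Step 3 gives
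\[
\E\,\cE(T[\varphi_K,1])\ \le\ R_{j+1}+CM^{-2}\cE(T).
\]
Choose $K=4+c_1^{-1}\big(R_{j+1}+CM^{-2}\cE(T)\big)$. Then Lemma \ref{lem:one} applies, and
\[
\cE(T)\ \le\ C+CR_{j+1}+CM^{-2}\cE(T).
\]

For large $M$ the last term can be absorbed in both cases. Hence $R_j\le C(\sqrt{\log M}+R_{j+1})$ for $0\le j\le3$. Since $R_4\le1$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ineq}]
Let $L=\log(eN/r)$, and let $M_0$ be a large absolute constant. Put
\[
M_1=M_0L,\qquad M_2=M_1^{513},\qquad \alpha=M_2^{-514}.
\]
Since $\sqrt{L+2\log M_2}\le M_2$, the first condition in \eqref{eq:hyp} holds for all $M\in[M_0,M_2]$. We claim that
\begin{equation}\label{eq:claim}
R(M)\le C_2\sqrt{\log M}\qquad\text{for all }M\in[M_0,M_2].
\end{equation}

If $M\ge M_1$, then $L\le M$, and \eqref{eq:crude} gives $R(M^{513})\le C\sqrt{M+513\log M}\le M$. So Proposition \ref{prop:step} applies. For $M<M_1$, induct on the number of applications of $M\mapsto M^{513}$ needed to reach $[M_1,M_2]$. The inductive hypothesis gives $R(M^{513})\le C_2\sqrt{513\log M}\le M$, provided that $M_0$ is large. So the proposition applies again. This proves \eqref{eq:claim}.

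Now let $X=X_T$ be nonzero, and put $\lambda=\sigma(T)+v(T)+\sigma_*(T)/\alpha$. Since $|T|^2=\Tr m_1\le N\sigma(T)^2$, the tensor $T/\lambda$ lies in $\cC_{M_0}$. Therefore
\[
\E\,s_r(X)\ \le\ \cE(T)\ \le\ C_2\sqrt{\log M_0}\ \lambda .
\]
This is \eqref{eq:main} with $\gamma=513\cdot514$.
\end{proof}

\subsection{Tails of the limiting distribution}

\begin{proof}[Proof of Theorem \ref{thm:dich}]
Take $C_0=2C_1$. We first note that the empirical spectral measure of $X_N$ converges to $\mu$ in probability. Indeed, if $f$ is $1$-Lipschitz, then by the Hoffman--Wielandt inequality $N^{-1}\Tr f(X_N)$ is a $(b/\sqrt N)$-Lipschitz function of $g$. Its variance therefore tends to zero.

\smallskip
(a) $\Rightarrow$ (b). Choose $\lambda>C_0b$ with $m=\mu(\{|x|>\lambda\})>0$, and put $r=\lfloor mN/3\rfloor$. Then $s_{2r}(X_N)>\lambda$ with probability tending to $1$.

Suppose that (b) fails. Then along a subsequence there are $\varepsilon_N\to0$ such that every orthonormal family with $\operatorname{Var}\langle e_i,X_Ne_i\rangle\ge\varepsilon_N$ has fewer than $\varepsilon_NN$ members. Take a maximal such family, let $\Pi$ be the projection onto its orthogonal complement, and put $\widetilde X_N=\Pi X_N\Pi$.

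For symmetric matrices $A_k$ we have
\[
\max_{|u|=1}\Big\|\sum_ku_kA_k\Big\|^2\ =\ \max_{|x|=1}\sum_k\langle x,A_kx\rangle^2 .
\]
Maximality of the family thus gives $\sigma_*(\widetilde X_N)^2\le\varepsilon_N$. Also $\sigma(\widetilde X_N),v(\widetilde X_N)\le b$, and $N/r$ stays bounded. By Theorem \ref{thm:ineq},
\[
\limsup\ \E\,s_r(\widetilde X_N)\ \le\ 2C_1b\ <\ \lambda
\]
along the subsequence. But $X_N-\widetilde X_N$ has rank at most $2\varepsilon_NN$, which is at most $r$ for large $N$. Hence $s_r(\widetilde X_N)\ge s_{2r}(X_N)$, a contradiction.

\smallskip
(b) $\Rightarrow$ (c). Lemma \ref{lem:khin} gives the upper bound $\mu(\{|x|>t\})\le2e^{-t^2/8b^2}$. For the lower bound, let $f(x)=\max(|x|-t,0)$. As $f$ is convex and nonnegative, $\Tr f(X_N)\ge\sum_if(\langle e_i,X_Ne_i\rangle)$. The spectral second moments are at most $b^2$, so we may take expectations and pass to the limit. With $g_1$ a standard Gaussian, this gives
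\[
\varepsilon\,\p\big(\sqrt\varepsilon\,|g_1|>t+1\big)\ \le\ \int f\,d\mu\ \le\ b\,\mu(\{|x|>t\})^{1/2},
\]
where the second step is the Cauchy--Schwarz inequality. So $\mu$ has Gaussian tails.

\smallskip
(c) $\Rightarrow$ (a). A measure with Gaussian tails has unbounded support.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
(i) Write $X_N=\sum_kx_kA_k$. The matrices $A_k$ have disjoint supports. Each has at most $\Delta$ nonzero entries per row, of size at most $N^{-1/2}$. Hence they are orthogonal, with $\|A_k\|_{\HS}^2\le\Delta$ and $\|A_k\|\le\Delta/\sqrt N$. The absolute values of the entries in row $i$ of $\sum_kA_k^2$ sum to at most
\[
N^{-1}\#\{(j,l):L(i,j)=L(j,l)\}\ \le\ \Delta .
\]
So the Gaussian matrix $\sum_kg_kA_k$ satisfies Assumption 1 with $b=\sqrt\Delta$.

To see that it has the same LSD as $X_N$, replace the inputs one at a time, as in \cite{Ch}. For $z\notin\R$,
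\[
\Big|\frac{\partial^3}{\partial x_k^3}\,\frac1N\Tr(X_N-z)^{-1}\Big|\ \le\ \frac{6\,\|A_k\|\,\|A_k\|_{\HS}^2}{N\,|\operatorname{Im}z|^4}.
\]
Since $\sum_k\|A_k\|_{\HS}^2\le N$, these bounds sum to $O(N^{-1/2})$. The first two moments of $x_k$ and $g_k$ agree, and the third absolute moments are bounded. By Taylor's theorem, the two expected Stieltjes transforms have the same limit. Now apply Theorem \ref{thm:dich}.

(ii) By independence, $\E\D_d^2=\frac12I_2\otimes(\E\D_{d-1}^2+\E B_d^2)$. The coefficient matrices coming from $\D_{d-1}$ are orthogonal to those coming from $B_d$. The Gram matrix within each group is unchanged, since each block appears twice and is divided by $\sqrt2$. By induction, $\sigma(\D_d),v(\D_d)\le b$ for every $d$, and Theorem \ref{thm:dich} applies.
\end{proof}

\section{Future Work}

We have not tried to optimize $\gamma$. Diagonal matrices show that $\gamma\ge1/2$, and we know of no stronger obstruction.

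\begin{conj}
Inequality \eqref{eq:main} holds with $\gamma=1/2$.
\end{conj}

Since $\sigma_*\le v$, the case $r=1$ would give $\E\|X\|\lesssim\sigma+v\sqrt{\log N}$ for every centered Gaussian matrix. Our induction does not reach this. Each step lowers $\sigma$ without lowering $\sigma_*$, so $\sigma_*$ must start out smaller than $\sigma$ by a large power of the logarithm.

It would also be interesting to find the best constant $C_0$, and to describe the compactly supported laws that occur under Assumption 1. Example \ref{ex:comm} shows that their support can extend to $2\sqrt2\,\sigma$, beyond the value $2\sigma$ of the free theory.

\appendix

\section{Necessity of the Hypotheses}\label{sec:examples}

\begin{exa}
Let $X$ be diagonal with independent standard Gaussian entries. Then $\sigma=v=\sigma_*=1$ and $\E\|X\|\asymp\sqrt{\log N}$. So the last term of \eqref{eq:main} is needed, with $\gamma\ge1/2$.
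\end{exa}

\begin{exa}\label{ex:comm}
This construction is the one used in \cite{BBvH} to rule out bounds involving only $\sigma$ and $\sigma_*$. Let $G_1,\dots,G_m$ be independent $n\times n$ GOE matrices with off-diagonal variance $1/n$. For $\lambda_k>0$ with $\sum_k\lambda_k^2\le1$, put
\[
X\ =\ \sum_{k=1}^m\lambda_k\ I^{\otimes(k-1)}\otimes G_k\otimes I^{\otimes(m-k)},\qquad N=n^m .
\]
Then $\sigma^2\le1+1/n$ and $\sigma_*^2\le2/n$. The eigenvalues of $X$ are the sums of one eigenvalue from each $\lambda_kG_k$. As $n\to\infty$, the LSD is therefore the law of $\sum_k\lambda_k\xi_k$, where the $\xi_k$ are classically independent standard semi-circular variables. Its support ends at $2\sum_k\lambda_k$.

For $m=2$ we have $v^2\le2$, so Assumption 1 holds. With $\lambda_1=\lambda_2=1/\sqrt2$ the support is $[-2\sqrt2,2\sqrt2]$, although $\sigma\to1$ and $\sigma_*\to0$.

For $\lambda_k=m^{-1/2}$ the support ends at $2\sqrt m$, while $\sigma_*\log^\gamma N\to0$. Since $m$ is arbitrary, $v$ cannot be dropped from \eqref{eq:main}.
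\end{exa}

\begin{exa}
In Example \ref{ex:comm}, take $\lambda_k=1/(2k)$, and let $m\to\infty$ slowly with $n$. The LSD is the law of $\sum_{k\ge1}\xi_k/(2k)$. Its support is unbounded, because the harmonic series diverges. Its tails are lighter than those of every Gaussian, because it is the sum of a bounded variable and a sub-Gaussian variable with arbitrarily small parameter. So intermediate tails do occur when $\sigma$ is bounded and $v$ is not.

Taking a direct sum of independent copies increases $N$ without changing $\sigma$, $v$ or the expected spectral measure. Hence Theorem \ref{thm:dich} fails if $v(X_N)$ is allowed to tend to infinity, however slowly.
\end{exa}

\end{document}
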